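# The Price of Finite Lookahead in Blacklisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator must decide when to permanently expel a node that may be malicious, without ever seeing the rewards. Honest nodes leave with a known probability $\lambda$ per step. Dimitrakakis and Mitrokotsa proposed an optimistic policy and a depth-$T$ lookahead policy for this problem, and left their analysis open. We analyse both and show how far they can be improved. Let $\varepsilon=1-(1-\lambda)^T$, and consider the ratio of expected loss to the Bayes-optimal loss, in the worst case over priors and score processes. When beliefs and plans account for departures, the ratio is exactly $1/\varepsilon$ for lookahead and $1/\lambda$ for the optimistic policy. The best deterministic memoryless rule that sees $T$ steps of the model has ratio exactly $\varepsilon^{-1/2}$, and the best mixture of such rules has ratio exactly $(1+\varepsilon^{-1/2})/2$. With arbitrary memory and randomisation, the best ratio is $1+(\frac14+o(1))(1-\lambda)^T$ as $\varepsilon\to1$, and tends to $e/(e-1)$ as $\varepsilon\to0$. For a fixed i.i.d. model with bounded, non-zero log-likelihood ratio, the optimistic policy is optimal up to an additive constant, while lookahead loses $\Theta(\ln(1/\lambda)+1/\varepsilon)$.

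## I. Introduction

We study how much *planning* is needed to blacklist well. In the model of Dimitrakakis and Mitrokotsa [1], a node is either honest or malicious and produces a noisy score at every step. An honest node earns the operator a hidden gain until it leaves. A malicious node causes a hidden cost until it is removed, and removal is final.

Keeping a suspicious node is an investment. Its cost is paid in the next few steps, whereas its return, should the node prove honest, is spread over a lifetime of about $1/\lambda$ steps. A policy that plans $T$ steps ahead sees only the fraction
$$\varepsilon\triangleq 1-(1-\lambda)^T$$
of that return. It must guess the rest.

Three guesses were compared experimentally in [1]. The *myopic* and *finite lookahead* policies value the unseen future at zero. The *optimistic* policy supposes that the type is about to be revealed. Lookahead of depth 8 did best, on horizons of at most 100 steps, and a theoretical analysis of the last two policies was posed as future work. We give that analysis, together with lower bounds for every algorithm of the same depth.

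Section II defines the classes of algorithms, and Section III the loss. Section IV analyses a family that contains all three policies. Section V proves the general lower bounds, Section VI treats identically distributed scores, and Section VII concludes. Lemmas are proved in the appendix.

### A. Background

The optimistic policy is an instance of the $Q_{\mathrm{MDP}}$ heuristic [2], and finite lookahead is the basic form of online planning in partially observable problems [3]. The classical guarantees for rolling horizons are additive and decay geometrically with the depth [4]. Here such a bound has order $(1-\lambda)^T/\lambda$, which may be far larger than the optimal loss. Vu *et al.* [5] use lower and upper lookahead values to certify individual stopping decisions. Hammar and Stadler [6] establish threshold structure for optimal intrusion prevention.

The closest multiplicative guarantees come from ski rental, whose randomised competitive ratio is $e/(e-1)$ [7]. Ma and Tzamos [8] obtain this ratio when the price of stopping is a supermartingale. Their algorithm applies to blacklisting (Lemma 6), but it makes no use of lookahead. Lu *et al.* [9] improve the ski rental ratios given a window of future demand, with a fixed and known break-even time. In blacklisting, the window reveals only a distribution, and the break-even time moves with the belief.

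We borrow several ideas. Balancing two errors at a geometric mean is familiar from online search [10]. Lemma 3 is in the spirit of Weber's prevailing charge argument [11]. Lemma 7 is a classical type of result, proved through the running maximum of a random walk [12]. The constant $\omega$ of Section VI is Lorden's $L$-number [13].

### B. Our contributions

Our first contribution is the following table of worst-case ratios to the Bayes-optimal loss. It concerns algorithms that know $\lambda$, and the three policies of [1] are taken with departures included. A *planner* is any deterministic, memoryless rule that sees the next $T$ steps of the model.

| Algorithm or class | Worst-case ratio |
|---|---|
| Myopic; optimistic | exactly $1/\lambda$ |
| Lookahead of depth $T$ | exactly $1/\varepsilon$ |
| Best planner | exactly $\varepsilon^{-1/2}$ |
| Best mixture of planners | exactly $(1+\varepsilon^{-1/2})/2$ |
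| Best algorithm of depth $T$, as $\varepsilon\to1$ | $1+\frac14(1-\varepsilon)+O((1-\varepsilon)^2)$ |
| Best algorithm of depth $T$, as $\varepsilon\to0$ | $e/(e-1)-O(\sqrt\varepsilon)$ |

The upper bound in the last row is that of [8]. To our knowledge, the other bounds are new for this problem. Our mixture improves on $e/(e-1)$ as soon as $\varepsilon>0.214$. The upper bounds allow arbitrarily dependent scores. The lower bounds use only independent scores with constant means, as assumed in [1]. Those for whole classes of algorithms use the freedom, also granted there, for scores not to be identically distributed.

Our second contribution concerns a fixed i.i.d. model with bounded log-likelihood ratio. There, the experimental ranking reverses for long lifetimes. The optimistic policy stays within a constant of the optimal loss, whereas lookahead needs depth $\Omega(1/(\lambda\ln(1/\lambda)))$ even to match its order. In the non-arithmetic case we find the leading constants of both excess losses.

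## II. Preliminaries

Consider one node, which is malicious ($\mathcal Q$) with probability $p\in(0,1)$ and honest ($\mathcal U$) otherwise. Each step in the network yields a gain $g>0$ if it is honest and a cost $\ell>0$ if it is malicious. Fix $\lambda\in(0,1)$ and write $\beta=1-\lambda$, so that $\varepsilon=1-\beta^T$.

**Assumption 1.** The type never changes. A malicious node stays until it is removed. An honest node leaves after $H$ steps, where $\mathbb P(H>t)=\beta^t$ and $H$ is independent of the scores.

A *scenario* consists of $p$ and, for each type, a law for the score sequence $x_1,x_2,\ldots\in[0,1]$. We call it *admissible* if, given the type, the scores are independent with a constant mean: $u$ for honest nodes and $q$ for malicious ones.

Let $\mathcal F_t=\sigma(x_1,\ldots,x_t)$. A policy is a possibly randomised stopping time $N\in\{0,1,\ldots,\infty\}$, at which the node is removed if it is still present. Define
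$$a_t\triangleq g\beta^t\,\mathbb P(\mathcal U\mid\mathcal F_t),\qquad d_t\triangleq \ell\,\mathbb P(\mathcal Q\mid\mathcal F_t),\qquad z_t\triangleq d_t/a_t\in[0,\infty].$$
These are the expected gain and damage of step $t+1$, and their ratio. Thus $z_t$ is $\ell/g$ times the posterior odds that a node still present is malicious. Any $z_0\in(0,\infty)$ can be obtained by choosing $p$.

**Definition 1.** The *view* of depth $T\ge1$ at time $t$ consists of $z_t$ and, for each type, the conditional law of $x_{t+1},\ldots,x_{t+T-1}$ given $\mathcal F_t$.

- A *planner* is a fixed map from the current view to $\{\text{keep},\text{remove}\}$.
- A *mixed planner* draws a planner at random before time 0.
- An *algorithm of depth $T$* is any randomised rule based on all scores and views so far.

All of these may depend on $g,\ell,\lambda$ and $T$.

The view is the data from which one builds the tree of the next $T$ decisions. Planners therefore include every deterministic search of this tree, with any pruning and any leaf values computed from the view. A search that uses one more score has depth $T+1$.

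## III. The Loss Model

Relative to an oracle that knows the type, the loss is $\ell N$ for a malicious node and $g(H-N)^+$ for an honest one. For stopping times $\sigma,\tau$, let
$$G(\sigma,\tau)\triangleq\mathbb E\sum_{\sigma\le t<\tau}a_t,\qquad D(\sigma,\tau)\triangleq\mathbb E\sum_{\sigma\le t<\tau}d_t,$$
where empty sums are zero. The expected loss is
$$L(N)=D(0,N)+G(N,\infty).\tag{1}$$
Let $L^*=\inf_\sigma L(\sigma)$ be the loss of the best policy that knows the entire scenario. It is positive and finite, and randomisation does not lower it. The *ratio* of an algorithm is the supremum of $L(N)/L^*$ over scenarios.

If $L(\sigma)<\infty$, then (1) gives
$$L(N)-L(\sigma)=\big[D(\sigma,N)-G(\sigma,N)\big]+\big[G(N,\sigma)-D(N,\sigma)\big].\tag{2}$$
The first bracket is the price of removing later than $\sigma$, and the second is the price of removing earlier.

In all examples we measure loss in units of $L(0)=a_0/\lambda$. Then $a_0=\lambda$, $d_0=\lambda z_0$ and $L^*\le1$.

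## IV. The Weighted Lookahead Algorithm

Algorithm 1 is backwards induction with honest gains multiplied by a weight $\theta$.

> **Algorithm 1.** $\mathrm{WL}(T,\theta)$
>
> **Parameters:** depth $T\ge1$, weight $\theta\in[1,1/\varepsilon]$.
>
> **For** $t=0,1,\ldots$, compute $V^{T}_t$ from $V^0_k=0$ and
> $$V^{j}_k=\max\big\{0,\ \theta a_k-d_k+\mathbb E[V^{j-1}_{k+1}\mid\mathcal F_k]\big\}.$$
> **If** $V_t^T=0$, remove the node. **Otherwise**, keep it.

The decision depends only on the view, so this is a planner. Write $N_\theta$ for its removal time. As $V_t^T$ is non-decreasing in $\theta$, so is $N_\theta$.

The myopic, optimistic and lookahead policies are $\mathrm{WL}(1,1)$, $\mathrm{WL}(1,1/\lambda)$ and $\mathrm{WL}(T,1)$ respectively. The formulas printed in [1] omit departures from the belief and from the recursion. Without them, the ratio is infinite: if scores are uninformative, a node with a favourable prior is kept forever. We therefore include departures, and return to the printed versions in Section VI.

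The analysis bounds the two brackets of (2) separately. The first lemma says that any final stretch of a node's stay pays for itself at weight $\theta$.

**Lemma 1.** For every stopping time $\rho$, we have $D(\rho,N_\theta)\le\theta\,G(\rho,N_\theta)$.

The second says that no extension of the stay is profitable at weight $\theta\varepsilon$, even if it goes beyond the planning window.

**Lemma 2.** For every stopping time $\rho$, we have $D(N_\theta,\rho)\ge\theta\varepsilon\,G(N_\theta,\rho)$.

Set
$$A(\theta)\triangleq\theta-1,\qquad B(\theta)\triangleq\frac1{\theta\varepsilon}-1 .$$
Both are non-negative on $[1,1/\varepsilon]$.

**Theorem 1.** For all $T\ge1$ and $\theta\in[1,1/\varepsilon]$, the ratio of $\mathrm{WL}(T,\theta)$ is exactly
$$\max\Big\{\theta,\ \frac1{\theta\varepsilon}\Big\}.$$
The same holds if only i.i.d. Bernoulli scores are allowed.

*Proof.* By (2) and Lemmas 1 and 2, whenever $L(\sigma)<\infty$,
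$$L(N_\theta)-L(\sigma)\le A(\theta)\,G(\sigma,\infty)+B(\theta)\,D(0,\sigma)\le\max\{A(\theta),B(\theta)\}\,L(\sigma).$$
This is the upper bound.

For the first lower bound, take $u=0$, $q=\lambda$ and $z_0<\theta$. While all scores are zero, both $\beta^t$ and the malicious likelihood shrink by the factor $\beta$ per step. Hence $z_t=z_0$ and the node is kept. A malicious node thus stays $1/\lambda$ steps on average, and the loss is at least $d_0/\lambda=z_0$. Since $L^*\le1$, letting $z_0\uparrow\theta$ gives a ratio of at least $\theta$.

For the second, take $u=0$, $q=1$ and $z_0=\theta\varepsilon/\lambda$. The first score reveals the type. The best plan that keeps the node has value $\theta a_0\varepsilon/\lambda-d_0=0$, so the node is removed at once, with loss 1. Waiting for the first score would lose only $d_0=\theta\varepsilon$. ∎

This gives the first two rows of the table. The best weight is $\theta=\varepsilon^{-1/2}$, which takes the square root of the ratio of lookahead at no computational cost. Drawing the weight at random halves the remaining excess.

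**Lemma 3.** Draw $\theta\in[1,1/\varepsilon]$ once, with distribution function $F=A/(A+B)$, and run $\mathrm{WL}(T,\theta)$. This mixed planner has ratio at most $(1+\varepsilon^{-1/2})/2$.

## V. Lower Bounds for Finite Lookahead

We now show that no other use of the tree can do better. For $s\in\{1,2,\ldots,\infty\}$, define the scenario $\Sigma_s(z)$ as follows:

- The prior satisfies $z_0=z$.
- An honest node always scores 0.
- A malicious node has independent Bernoulli($\lambda$) scores at times $t<s$, and scores exactly $\lambda$ at times $t\ge s$.

Every such scenario is admissible, with $u=0$ and $q=\lambda$. Removing the node at its first non-zero score loses $d_0\sum_{t<s}\beta^t$. Hence
$$L^*\le\min\{1,\ z(1-\beta^s)\}\qquad\text{in }\Sigma_s(z).\tag{3}$$

**Theorem 2.** For all $T\ge1$ and $\lambda\in(0,1)$, the smallest ratio of a planner is $\varepsilon^{-1/2}$, and the smallest ratio of a mixed planner is $(1+\varepsilon^{-1/2})/2$. The lower bounds hold over admissible scenarios.

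*Proof.* The upper bounds are Theorem 1 and Lemma 3. For the lower bounds, let $z=\varepsilon^{-1/2}$. In $\Sigma_\infty(z)$, every all-zero history produces the same view. This is also the view at time 0 in $\Sigma_T(z)$, because that view involves only $x_1,\ldots,x_{T-1}$.

Suppose a planner keeps the node at this view. In $\Sigma_\infty(z)$ it then keeps a malicious node at least until the first non-zero score, and loses at least $z$, while $L^*\le1$.

Suppose instead that it removes the node. It then loses 1 in both scenarios, while in $\Sigma_T(z)$ we have $L^*\le z\varepsilon=1/z$. In either case its ratio is at least $z$.

If a mixed planner removes at this view with probability $\pi$, its ratios in the two scenarios are at least $\pi+(1-\pi)z$ and $\pi z+(1-\pi)$. These average to $(1+z)/2$. ∎

An algorithm with memory can notice that it has waited for a long time, so it is not covered by Theorem 2. The next lemma shows that, when $\varepsilon$ is close to 1, this does not help to first order.

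**Lemma 4.** Every algorithm of depth $T$ has ratio at least $4/(4-\beta^T)$ over admissible scenarios.

When $\varepsilon$ is small, the obstacle is ski rental.

**Lemma 5.** Every algorithm of depth $T$ has ratio at least
$$\frac{1-\sqrt\varepsilon/e}{1-1/e+2\sqrt\varepsilon}$$
over admissible scenarios.

In this regime the algorithm of Ma and Tzamos is essentially optimal. We state it in our notation, and include its short proof for completeness.

**Lemma 6** (after [8])**.** Draw $\xi\in[0,1]$ with density $e^x/(e-1)$, and remove the node at the first $t$ with $\lambda\sum_{k\le t}z_k\ge\xi$. This algorithm has depth 1 and ratio at most $e/(e-1)$.

**Theorem 3.** Let $R^*$ be the infimum of the ratio over all algorithms of depth $T$. Then, with absolute constants,
$$R^*=1+\frac{\beta^T}4+O(\beta^{2T})\qquad\text{and}\qquad \frac e{e-1}-O(\sqrt\varepsilon)\le R^*\le\frac e{e-1}.$$

*Proof.* The second statement follows from Lemmas 5 and 6. For the first, Lemmas 3 and 4 give
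$$1+\frac{\beta^T}{4}\le\frac4{4-\beta^T}\le R^*\le\frac{1+(1-\beta^T)^{-1/2}}2 .$$
The right side is $1+\beta^T/4+O(\beta^{2T})$ for $\beta^T\le1/2$. For larger $\beta^T$, use Lemma 6. ∎

So for deep searches, the excess ratio is asymptotically $\beta^T$ for lookahead, $\beta^T/2$ for the best planner and $\beta^T/4$ for the best algorithm. When $\lambda T\to0$, no algorithm gains anything from lookahead in the limiting worst case.

## VI. Identically Distributed Scores

We now fix the scenario and let the lifetime grow.

**Assumption 2.** Given the type, the scores are i.i.d., with distinct and mutually absolutely continuous laws $P_{\mathcal U},P_{\mathcal Q}$. Moreover $|\ln(dP_{\mathcal Q}/dP_{\mathcal U})|\le c$ for some constant $c$.

This covers the Bernoulli model of [1] with distinct $u,q\in(0,1)$. Subscripts on $\mathbb E$ and $\mathbb P$ will denote conditioning on the type. Let $S_t$ be the log-likelihood ratio of the first $t$ scores, let $K=\mathbb E_{\mathcal Q}S_1>0$, and put
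$$\kappa=-\ln\beta,\qquad W_t=S_t+\kappa t,\qquad M_t=\max_{0\le k\le t}W_k .$$
Then $z_t=z_0e^{W_t}$. A change of measure gives $\mathbb E_{\mathcal U}\beta^N=\mathbb E_{\mathcal Q}e^{-W_N}$, with both integrands equal to zero when $N=\infty$. Hence
$$L(N)=p\ell\Big[\mathbb E_{\mathcal Q}N+\frac1{\lambda z_0}\mathbb E_{\mathcal Q}e^{-W_N}\Big].\tag{4}$$
For $\lambda\in[0,1)$, define
$$\frac1{\omega_\lambda}\triangleq\sum_{t\ge0}\mathbb E_{\mathcal Q}e^{-M_t},\qquad \omega\triangleq\omega_0 .$$
The terms are at most $\mathbb E_{\mathcal Q}e^{-S_t/2}$, which decays geometrically. Consequently $0<\omega\le\omega_\lambda<1$, and $\omega_\lambda\to\omega$ as $\lambda\to0$.

The policies of interest all remove the node when $z_t$ first reaches a threshold. For the optimistic policy, the threshold is $1/\lambda$.

**Lemma 7.** The threshold $\omega_\lambda/\lambda$ is optimal among all policies. Moreover, every stopping time $\tau$ satisfies $1-\mathbb E_{\mathcal U}\beta^\tau\le\omega_\lambda\mathbb E_{\mathcal Q}\tau$.

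Lookahead behaves almost like the optimal policy for a much shorter lifetime.

**Lemma 8.** Let $w=\sum_{k<T}\beta^k=\varepsilon/\lambda$. Lookahead uses a threshold $I_T\in[\omega w,w]$, and $I_T/w\to\omega$ as $w\to\infty$. The same holds for the version printed in [1], with $w=T$ and with $z_0e^{S_t}$ in place of $z_t$.

The model is *non-arithmetic* if $S_1$ is not concentrated on the multiples of a single number. For Bernoulli scores, this means that $\ln\frac qu\big/\ln\frac{1-q}{1-u}$ is irrational.

**Lemma 9.** In the non-arithmetic case, there is a constant $m$ with the following property. Let $\lambda\to0$ and $h\to\infty$ with $h=O(1/\lambda)$. The rule that applies the threshold $h$ to either $z_t$ or $z_0e^{S_t}$ has loss
$$\frac{p\ell}K\Big[\ln\frac h{z_0}+m+o(1)+(1+o(1))\frac{\omega}{\lambda h}\Big].$$

**Theorem 4.** Fix $p,g,\ell$ and score laws satisfying Assumption 2.

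(a) Uniformly over $T\ge1$ and $\lambda\le1/2$,
$$L^*=\Theta\Big(\ln\frac1\lambda\Big),\qquad L_{\rm optimistic}=L^*+O(1),\qquad L_{\rm lookahead}=\Theta\Big(\ln\frac1\lambda+\frac1\varepsilon\Big).$$

(b) Suppose the model is non-arithmetic, and let $f(y)=y-1-\ln y$. As $\lambda\to0$ and $T\to\infty$,
$$L_{\rm optimistic}-L^*=\frac{p\ell}K\big[f(\omega)+o(1)\big],\qquad L_{\rm lookahead}-L^*=\frac{p\ell}K\Big[f\Big(\frac1\varepsilon\Big)+o\Big(\frac1\varepsilon\Big)\Big].$$
If $T=O(1/\lambda)$, part (b) also holds for the versions printed in [1], with $\lambda T$ in place of $\varepsilon$.

*Proof.* (a) Consider a threshold $h\ge\omega$ on $z_t$. If $h>z_0$, then $W_N$ exceeds $\ln(h/z_0)$ by at most $c+\kappa$. By Wald's identity, the malicious part of (4) is then $p\ell\ln(h)/(K+\kappa)+O(1)$. The honest part is $\Theta(1/(\lambda h))$. If $h\le z_0$, then $N=0$ and $h\in[\omega,z_0]$, so both estimates remain true.

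The optimal and optimistic thresholds lie in $[\omega/\lambda,1/\lambda]$. Both losses are therefore $p\ell\ln(1/\lambda)/(K+\kappa)+O(1)$. Since also $L^*\ge\min\{p\ell,(1-p)g\}$, the first two claims follow.

For lookahead, Lemma 8 gives $h=\Theta(\varepsilon/\lambda)$. Its honest loss is thus $\Theta(1/\varepsilon)$, its malicious loss is $O(\ln(1/\lambda))$, and its total loss is at least $L^*$.

(b) Apply Lemma 9 to a threshold $h$ and to the optimal threshold $(1+o(1))\omega/\lambda$, and subtract. With $y=\omega/(\lambda h)$, the difference is
$$\frac{p\ell}K\big[f(y)+o(1+y)\big].$$
For the optimistic policy, $y=\omega$. By Lemma 8, $y=(1+o(1))/\varepsilon$ for lookahead, and $y=(1+o(1))/(\lambda T)$ for its printed version. ∎

Since $\varepsilon\le\lambda T$, lookahead is order-optimal only if $T=\Omega(1/(\lambda\ln(1/\lambda)))$. It can match the bounded excess of the optimistic policy only if $T=\Omega(1/\lambda)$. At any fixed depth its loss is linear in the honest lifetime, as is the loss of removing every node on arrival.

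## VII. Conclusion

The value of planning in blacklisting is governed by $\varepsilon$, the share of an honest lifetime that the plan covers. In the worst case, the lookahead policy of [1] loses a factor $1/\varepsilon$. Reweighting the gains reduces this to $\varepsilon^{-1/2}$, and no deterministic memoryless rule of the same depth can do better. Randomising the weight is exactly optimal among mixtures, and is optimal to first order among all algorithms as $\varepsilon\to1$. For a fixed i.i.d. model, however, the optimistic policy is already within a constant of the optimal loss.

We have not determined $R^*$ exactly for intermediate values of $\varepsilon$, where Lemmas 3–6 leave a gap. It would also be interesting to know the corresponding ratios when honest lifetimes are not geometric.

## Appendix A. Proofs

*Proof of Lemma 1.* Write $N=N_\theta$ and $V_t=V_t^T$. By induction, $V^{j-1}_k\le V^j_k$. On $\{t<N\}$ we have $V_t>0$, and therefore
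$$V_t\le\theta a_t-d_t+\mathbb E[V_{t+1}\mid\mathcal F_t].$$
Multiply by the indicator of $\{\rho\le t<N\}\in\mathcal F_t$, take expectations and sum over $t<n$. This yields
$$\theta G(\rho,N\wedge n)-D(\rho,N\wedge n)\ge\mathbb E\big[\mathbf 1\{\rho<N\wedge n\}(V_\rho-V_{N\wedge n})\big]\ge-\theta g\beta^n/\lambda,$$
because $V_\rho\ge0$, $V_N=0$ and $V_n\le\theta g\beta^n/\lambda$. Let $n\to\infty$ and use monotone convergence. ∎

*Proof of Lemma 2.* Fix $t$ and work on $\{N_\theta=t\}$. For $k\ge t$, let $s_k=g\,\mathbb P(\mathcal U,\ \rho>k\mid\mathcal F_t)$. Then $s_k$ is non-increasing, and $\mathbb E[a_k\mathbf 1\{\rho>k\}\mid\mathcal F_t]=\beta^ks_k$.

By backwards induction, $V^T_t$ is the best weighted value of any plan that stops between $t$ and $t+T$. As $V_t^T=0$, the plan that stops at $(\rho\vee t)\wedge(t+T)$ has value at most zero. Hence
$$\mathbb E\Big[\sum_{t\le k<\rho}d_k\ \Big|\ \mathcal F_t\Big]\ge\theta\sum_{k=t}^{t+T-1}\beta^ks_k .$$
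By monotonicity,
$$\sum_{k\ge t+T}\beta^ks_k=\beta^T\sum_{k\ge t}\beta^ks_{k+T}\le\beta^T\sum_{k\ge t}\beta^ks_k.$$
The right side of the first display is thus at least $\theta\varepsilon\sum_{k\ge t}\beta^ks_k$. Take expectations over $\{N_\theta=t\}$ and sum over $t$. ∎

*Proof of Lemma 3.* As $A$ increases from zero and $B$ decreases to zero, $F$ is a continuous distribution function on $[1,1/\varepsilon]$.

Fix $\sigma$ with $L(\sigma)<\infty$ and a partition $1=\theta_0<\cdots<\theta_n=1/\varepsilon$. Write $N^i=N_{\theta_i}$, and for $1\le i\le n$ put
$$G_i=G(\sigma\vee N^{i-1},N^i),\qquad D_i=D(N^{i-1},N^i\wedge\sigma).$$
The intervals $[N^{i-1},N^i)$ are disjoint, so $\sum_iG_i\le G(\sigma,\infty)$ and $\sum_iD_i\le D(0,\sigma)$.

Let $\theta\in[\theta_{j-1},\theta_j)$. Cut $[\sigma,N_\theta)$ at $N^0,\ldots,N^{j-1}$ and apply Lemma 1 to each piece, with the weight belonging to its right endpoint. The piece ending at $N^0$ contributes at most zero, since $A(1)=0$. Therefore
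$$D(\sigma,N_\theta)-G(\sigma,N_\theta)\le\sum_{i\le j}A(\theta_i)G_i .$$
Similarly, cut $[N_\theta,\sigma)$ at $N^j,\ldots,N^n$ and apply Lemma 2 to each piece, with the weight belonging to its left endpoint. The piece starting at $N^n$ contributes at most zero, since $B(1/\varepsilon)=0$. Therefore
$$G(N_\theta,\sigma)-D(N_\theta,\sigma)\le\sum_{i\ge j}B(\theta_{i-1})D_i .$$
Averaging (2) over $\theta$, the excess loss is at most
$$\max_i\big[A(\theta_i)(1-F(\theta_{i-1}))\big]\,G(\sigma,\infty)+\max_i\big[B(\theta_{i-1})F(\theta_i)\big]\,D(0,\sigma).$$
As the mesh tends to zero, both maxima tend to the maximum of $A(1-F)=BF=AB/(A+B)$. Finally, $AB/(A+B)\le\sqrt{AB}/2$ and
$$(1+\sqrt{AB})^2\le(1+A)(1+B)=1/\varepsilon.$$
The excess is thus at most $\frac12(\varepsilon^{-1/2}-1)L(\sigma)$. ∎

*Proof of Lemma 4.* Let $b=\beta^T$, $z_0=1+b/(2\lambda)$ and $v=1-\beta/z_0$, so that $\lambda<v<1$. We use two scenarios, in both of which honest nodes always score 0.

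In the first, a malicious node has $x_1=\lambda/v$ with probability $v$, and $x_1=0$ otherwise. Its later scores are independent Bernoulli($\lambda$). The second is the same, except that a malicious node scores exactly $\lambda$ at all times $t\ge T$. Both are admissible, and they have the same view at time 0. The algorithm therefore removes the node at time 0 with the same probability $\pi$ in both.

In the first scenario, $z_t=1$ on every all-zero history with $t\ge1$. Such a history contributes $a_0\beta^t$ to (1) at time $t$, whether or not the node has been removed. Keeping the node at time 0 thus loses at least
$$d_0+\sum_{t\ge1}a_0\beta^t=\lambda z_0+\beta=1+b/2 .$$
Since $L^*\le1$, the ratio is at least $1+(1-\pi)b/2$.

In the second scenario, removal at the first non-zero score loses
$$d_0+\sum_{t=1}^{T-1}a_0\beta^t=1-b/2 .$$
Removal at time 0 loses 1, so the ratio is at least $1+\pi b/(2-b)$.

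Twice the first excess plus $2-b$ times the second equals $b$. One of them is therefore at least $b/(4-b)$. ∎

*Proof of Lemma 5.* Let $z=\varepsilon^{-1/2}$ and $r_t=z(1-\beta^t)$, with $r_\infty=z$. Draw $\xi$ from the exponential distribution with mean 1. Let $s$ be the first finite $t$ with $r_t\ge\xi$, or $s=\infty$ if there is none. Use the scenario $\Sigma_{s+T}(z)$. Along the all-zero history, its views at times $t\le s$ agree with those of $\Sigma_\infty(z)$.

Fix the algorithm's random choices, and let $n\le\infty$ be its removal time along the all-zero history of $\Sigma_\infty(z)$. If $\xi>r_n$, then $s\ge n$ and the loss is at least $r_n+\beta^n$. If $\xi<r_n$, then $s$ is finite, $s\le n$, and the loss is at least $r_s\ge\xi$. Averaged over $\xi$, the loss is at least
$$\mathbb E\min\{\xi,r_n\}+\beta^ne^{-r_n}=1-\frac{r_ne^{-r_n}}z\ge1-\frac1{ez}.$$

If $s<\infty$, then
$$r_{s+T}\le r_{s-1}+z(\lambda+\varepsilon)\le\xi+2z\varepsilon.$$
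If $s=\infty$, then $\xi\ge z\ge1$. In both cases, (3) gives $L^*\le\min\{1,\xi\}+2z\varepsilon$. The average of $L^*$ is thus at most $1-1/e+2\sqrt\varepsilon$. The worst-case ratio is at least the quotient of the two averages. ∎

*Proof of Lemma 6.* Let $Y_t=a_t/\lambda=\mathbb E[\sum_{k\ge t}a_k\mid\mathcal F_t]$ and $Y_\infty=0$. Then $L(N)=\mathbb E[\sum_{t<N}d_t+Y_N]$. Put
$$C_t=\lambda\sum_{k<t}z_k,\qquad v_t=(C_{t+1}\wedge1)-(C_t\wedge1).$$
The weight $v_t$ is $\mathcal F_t$-measurable, $\sum_tv_t\le1$, and $Y_tv_t\le d_t$.

Let $\varphi$ be the density of $\xi$. The sum $\mathbb P(\xi>x)+\varphi(x)$ equals $e/(e-1)$ on $[0,1]$ and vanishes for $x>1$. Given the scores, time $t$ contributes
$$d_t\,\mathbb P(\xi>C_{t+1})+Y_t\,\mathbb P(C_t<\xi\le C_{t+1})\le\frac e{e-1}Y_tv_t .$$
Here we used $d_t=Y_t(C_{t+1}-C_t)$ when $Y_t>0$. If $Y_t=0$, both sides vanish.

For any stopping time $\sigma$, we have $\mathbb E\sum_{t<\sigma}Y_tv_t\le D(0,\sigma)$ and
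$$\mathbb E\sum_{t\ge\sigma}Y_tv_t=\mathbb E\sum_{t\ge\sigma}v_t\sum_{k\ge t}a_k\le G(\sigma,\infty).$$
Adding these proves the claim. ∎

*Proof of Lemma 7.* Let $N$ be a stopping time with $\mathbb E_{\mathcal Q}N<\infty$. By the strong Markov property,
$$\frac{\mathbb E_{\mathcal Q}e^{-W_N}}{\omega_\lambda}=\mathbb E_{\mathcal Q}\sum_{t\ge N}\exp\Big(-\max_{N\le k\le t}W_k\Big)\ge\mathbb E_{\mathcal Q}\sum_{t\ge N}e^{-M_t}.$$
Consequently, for every $y>0$,
$$\mathbb E_{\mathcal Q}N+\frac y{\omega_\lambda}\mathbb E_{\mathcal Q}e^{-W_N}\ge\sum_{t\ge0}\mathbb E_{\mathcal Q}\min\{1,ye^{-M_t}\}.\tag{5}$$
Equality holds for $N=\min\{t:W_t\ge\ln y\}$. Indeed, for this $N$ we have $W_N=M_N$, and $ye^{-M_t}>1$ exactly when $t<N$.

Taking $y=\omega_\lambda/(\lambda z_0)$ and comparing with (4) proves the first claim. For $y=1$, the right side of (5) is $1/\omega_\lambda$, which proves the second. ∎

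*Proof of Lemma 8.* Lookahead keeps the node if and only if some plan has positive value. This means $z_t<I_T$, where
$$I_T=\sup_{1\le\tau\le T}\frac{\mathbb E_{\mathcal U}\sum_{k<\tau}\beta^k}{\mathbb E_{\mathcal Q}\tau}\le w .$$
Let $\tau_+=\min\{t\ge1:S_t>0\}$. Splitting the series for $1/\omega$ at $\tau_+$ gives $1/\omega=\mathbb E_{\mathcal Q}\tau_++\mathbb E_{\mathcal Q}e^{-S_{\tau_+}}/\omega$. Hence
$$\omega=\frac{1-\mathbb E_{\mathcal Q}e^{-S_{\tau_+}}}{\mathbb E_{\mathcal Q}\tau_+}=\frac{\mathbb P_{\mathcal U}(\tau_+=\infty)}{\mathbb E_{\mathcal Q}\tau_+}.\tag{6}$$
The plan $\tau_+\wedge T$ now shows that $I_T\ge\omega w$.

For the limit, fix $n\ge2$ and put $\mu=n^{-1/2}$. Lemma 7, with $\mu$ in place of $\lambda$, gives
$$\big(1-(1-\mu)^n\big)\,\mathbb P_{\mathcal U}(\tau>n)\le\omega_\mu\mathbb E_{\mathcal Q}\tau .$$
The numerator in $I_T$ is at most $n+w\,\mathbb P_{\mathcal U}(\tau>n)$, and $\mathbb E_{\mathcal Q}\tau\ge1$. Thus
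$$\frac{I_T}w\le\frac nw+\frac{\omega_\mu}{1-(1-\mu)^n}.$$
Let $w\to\infty$, and then $n\to\infty$. For the printed version, replace $\beta$ by 1 in $I_T$ and $w$. The argument is unchanged. ∎

*Proof of Lemma 9.* We work under $\mathbb P_{\mathcal Q}$. Let $b=\ln(h/z_0)$, so that $b\to\infty$ and $\kappa b\to0$. Let $n(b)=\min\{t:S_t\ge b\}$. By Lemma 10, $S_{n(b)}-b$ converges in law to a variable $\Gamma$ with a density. Using Wald's identity and (6),
$$\mathbb Ee^{-\Gamma}=\frac{1-\mathbb E_{\mathcal Q}e^{-S_{\tau_+}}}{\mathbb E_{\mathcal Q}S_{\tau_+}}=\frac\omega K .$$
Also $\mathbb E_{\mathcal Q}n(b)\le(b+c)/K$, so $\kappa n(b)\to0$ in probability.

The rule based on $S_t$ has $N=n(b)$. For the rule based on $z_t$, we have $N=n(b)$ whenever $\kappa n(b)\le\delta$ and $n(b-\delta)=n(b)$, for some $\delta>0$. For fixed $\delta$, the probability of this event tends to $\mathbb P(\Gamma\ge\delta)$. As $\delta$ is arbitrary, $N=n(b)$ with probability tending to one.

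For both rules, therefore, $S_N-b$ and $W_N-b$ converge in law to $\Gamma$. Since $W_N\ge b$, bounded convergence gives
$$\mathbb E_{\mathcal Q}e^{-W_N}=(\omega/K+o(1))\,e^{-b}.$$
Apply Wald's identity to whichever walk is being stopped, whose overshoot is bounded. As $\kappa b\to0$, this gives $\mathbb E_{\mathcal Q}N=(b+\mathbb E\Gamma+o(1))/K$. Substitute both estimates into (4), and set $m=\mathbb E\Gamma$. ∎

## Appendix B. Additional Results

We use the following standard consequence of the renewal theorem [14, Ch. VIII].

**Lemma 10.** Let $S_t$ be a random walk from zero whose i.i.d. increments are non-arithmetic and have a finite, positive mean. Let $\tau_+=\min\{t\ge1:S_t>0\}$. As $b\to\infty$, the overshoot at the first passage of the level $b$ converges in law to the distribution on $(0,\infty)$ with density $\mathbb P(S_{\tau_+}>y)/\mathbb ES_{\tau_+}$.

## References

[1] C. Dimitrakakis and A. Mitrokotsa. Near-optimal blacklisting. arXiv:1208.5641, 2012.

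[2] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling. Learning policies for partially observable environments: Scaling up. In *ICML*, 1995.

[3] S. Ross, J. Pineau, S. Paquet, and B. Chaib-draa. Online planning algorithms for POMDPs. *J. Artificial Intelligence Research*, 32, 2008.

[4] O. Hernández-Lerma and J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Trans. Automatic Control*, 35, 1990.

[5] L. Vu, J. B. Choi, B. Ravindran, and Z. Fu. Certified look-ahead beyond expected-improvement for cost-aware freeze-thaw Bayesian optimization. arXiv:2610.42085, 2026.

[6] K. Hammar and R. Stadler. Intrusion prevention through optimal stopping. arXiv:2111.00289, 2021.

[7] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11, 1994.

[8] M. Ma and C. Tzamos. Buying information for stochastic optimization. In *ICML*, 2023.

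[9] T. Lu, M. Chen, and L. L. H. Andrew. Simple and effective dynamic provisioning for power-proportional data centers. *IEEE Trans. Parallel and Distributed Systems*, 24, 2013.

[10] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

[11] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

[12] D. A. Darling, T. Liggett, and H. M. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43, 1972.

[13] G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Annals of Statistics*, 5, 1977.

[14] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
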